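\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\Abs{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ent}{\mathrm{S}}
\newcommand{\Sh}{\mathrm{H}}
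\newcommand{\Div}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\ER}{\mathrm{E}_{\mathrm{R}}}
\newcommand{\EF}{\mathrm{E}_{\mathrm{F}}}
\newcommand{\EC}{\mathrm{E}_{\mathrm{C}}}
\newcommand{\ED}{\mathrm{E}_{\mathrm{D}}}
\newcommand{\KD}{\mathrm{K}_{\mathrm{D}}}
\newcommand{\Esq}{\mathrm{E}_{\mathrm{sq}}}

\begin{document}

\title{Nearly Tight Sample Complexity of\\ Four Mixed-State Entanglement Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many samples of an unknown bipartite mixed state are needed to estimate four standard entanglement measures. For local dimensions $d_A,d_B\ge4$, total dimension $d=d_Ad_B$, additive error $\varepsilon$ below an absolute constant, and unrestricted measurements and post-processing:
\begin{itemize}
\item The relative entropy of entanglement has sample complexity $\widetilde\Theta(d^2/\varepsilon+1/\varepsilon^2)$. The upper bound holds for the relative entropy to every compact convex set of states that contains the maximally mixed state. The lower bound holds for every function between the distillable key and the entanglement of formation.
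\item The squashed entanglement, the entanglement cost, and the entanglement of formation each have sample complexity $\widetilde\Theta(d^2/\varepsilon^2)$.
\end{itemize}
All four measures thus have nearly the dimension dependence of full tomography, but they differ in the cost of precision. Our estimator for the first one extends the bias correction that Chen and Wang (2026) used for R\'enyi and Tsallis entropies to quantities defined by an optimization.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

How many samples of an unknown quantum state are needed to estimate its information content? For entropies, the answer is now known. Estimating the von Neumann entropy $\Ent(\rho)=-\tr(\rho\log\rho)$ of a $d$-dimensional state to additive error $\varepsilon$ takes $\widetilde\Theta(d^2/\varepsilon+1/\varepsilon^2)$ samples, and even the logarithmic factors have been determined \cite{CGW26a,Wan26}. Following \cite{AISW20}, Chen and Wang \cite{CW26} obtained nearly optimal estimators for the remaining orders of the R\'enyi and Tsallis entropies.

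A main use of these entropies is to quantify entanglement, but the entropy of a subsystem does so only when the global state is pure. For a mixed state $\rho$ on $\C^{d_A}\otimes\C^{d_B}$, the standard measures include the relative entropy of entanglement \cite{VP98}, the squashed entanglement \cite{CW04}, the entanglement of formation \cite{BDSW96}, and the entanglement cost \cite{HHT01}:
\begin{align*}
\ER(\rho)&=\min_{\sigma\text{ separable}}\Div{\rho}{\sigma},
&\Esq(\rho)&=\frac12\inf_{\tr_E(\rho_{ABE})=\rho}\mathrm{I}(A:B\,|\,E),\\
\EF(\rho)&=\min_{\rho=\sum_x p_x\proj{\psi_x}}\sum_xp_x\,\Ent(A)_{\psi_x},
&\EC(\rho)&=\lim_{k\to\infty}\frac1k\EF(\rho^{\otimes k}).
\end{align*}
Here $\Div\rho\sigma=\tr(\rho(\log\rho-\log\sigma))$. Together with the distillable entanglement $\ED$, the distillable key $\KD$, and the regularization $\ER^\infty$ of $\ER$, they satisfy \cite{VP98,CW04,Chr06,HHHO09}
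\begin{equation}\label{eq:order}
\ED\le\KD\le\ER^\infty\le\ER\le\EF,\qquad \KD\le\Esq\le\EC\le\EF.
\end{equation}
These measures depend on eigenvectors as well as eigenvalues, and no closed formula is known for them in general. Write $d=d_Ad_B$ with $d_A\le d_B$. The bounds on their sample complexity that we know from earlier work are the following.
\begin{itemize}
\item \textbf{Upper bounds.} Tomography \cite{HHJ17,OW16} combined with continuity \cite{Nie00,AF04,Win16} gives $\widetilde O(d^2/\varepsilon^2)$ for $\ER$, $\ER^\infty$, $\Esq$, and $\EF$. For $\EC$, the continuity bound of \cite{Win16} gives $\widetilde O(d^2/\varepsilon^4)$.
\item \textbf{Lower bounds.} On pure states, every measure in \cref{eq:order} equals the entropy of a marginal. The entropy lower bound of \cite{Wan26} and random purification \cite{TWZ25} therefore give $\widetilde\Omega(d_A^2/\varepsilon+1/\varepsilon^2)$.
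\end{itemize}
For equal local dimensions and constant error, this leaves the range from $d_A^2$ to $d_A^4$. We close the gap, in both dimension and precision, for the four measures defined above.

The \emph{sample complexity} of a function $M$ is the least $n$ for which some measurement on $\rho^{\otimes n}$ outputs a number within $\varepsilon$ of $M(\rho)$ with probability at least $2/3$, for every $\rho$. A tilde hides factors polylogarithmic in $d$ and $1/\varepsilon$.

\begin{theorem}[Sample complexity of entanglement measures]\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $4\le d_A\le d_B$, $d=d_Ad_B$, and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[(i)]
\item The sample complexity of $\ER$ is
\[
\widetilde\Theta\left(\frac{d^2}{\varepsilon}+\frac1{\varepsilon^2}\right).
\]
The lower bound holds for every function $M$ with $\KD\le M\le\EF$.
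\item The sample complexity of each of $\Esq$, $\EC$, and $\EF$ is
\[
\widetilde\Theta\left(\frac{d^2}{\varepsilon^2}\right).
\]
The lower bound holds for every function $M$ with $\Esq\le M\le\EF$.
\item Every function $M$ with $\ED\le M\le\EF$ has sample complexity $\widetilde\Omega(d_Ad_B^2/\varepsilon+1/\varepsilon^2)$.
\end{enumerate}
\end{theorem}

\cref{thm:main} follows from \cref{thm:relative,thm:formation,thm:key}, which give the logarithmic factors. The upper bound in part (i) uses no special property of separable states. It holds for
\begin{equation}\label{eq:resource}
\Div{\rho}{\mathcal F}=\min_{\sigma\in\mathcal F}\Div\rho\sigma
\end{equation}
whenever $\mathcal F$ is a compact convex set of states containing $I/d$. This covers the relative entropies of multipartite entanglement, coherence, asymmetry, and magic. Up to logarithmic factors, none of them needs more samples than the von Neumann entropy.

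\cref{tab:results} lists the results. Its last three rows are not settled: we do not determine the dependence on $\varepsilon$ for $\ER^\infty$, and we prove no upper bound for $\KD$ or $\ED$. We also make no claim about running time.

\begin{table}[t]
\centering
\caption{Sample complexity for $4\le d_A\le d_B$, $d=d_Ad_B$, and $\varepsilon\le\varepsilon_0$, omitting polylogarithmic factors. The earlier lower bound in each row is $d_A^2/\varepsilon+1/\varepsilon^2$.}
\label{tab:results}\vspace{2mm}
\begin{tabular}{lcl}
\toprule
Measure & Lower bound (this work) & Upper bound\\
\midrule
Relative entropy of entanglement & $d^2/\varepsilon+1/\varepsilon^2$ & $d^2/\varepsilon+1/\varepsilon^2$ (this work)\\
Squashed entanglement & $d^2/\varepsilon^2$ & $d^2/\varepsilon^2$ \cite{HHJ17,AF04}\\
Entanglement cost & $d^2/\varepsilon^2$ & $d^2/\varepsilon^2$ (this work)\\
Entanglement of formation & $d^2/\varepsilon^2$ & $d^2/\varepsilon^2$ \cite{HHJ17,Nie00}\\
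\midrule
Regularized relative entropy & $d^2/\varepsilon+1/\varepsilon^2$ & $d^2/\varepsilon^2$ \cite{OW16,Win16}\\
Distillable key & $d^2/\varepsilon+1/\varepsilon^2$ & none given here\\
Distillable entanglement & $d_Ad_B^2/\varepsilon+1/\varepsilon^2$ & none given here\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

The two rates in \cref{thm:main} correspond to two orders of entropy. The relative entropy of entanglement is as smooth, to second order, as the von Neumann entropy. The other three measures contain the singularity of $\tr(\sqrt\rho)$, the power trace of order $1/2$.

\paragraph{Notation and basic facts.}
Logarithms are natural, all measures are in nats, and $h$ is the binary entropy. The Bures angle $\theta(\rho,\sigma)=\arccos\Abs{\sqrt\rho\sqrt\sigma}_1$ is a metric. By Uhlmann's theorem, it is the smallest angle between purifications of $\rho$ and $\sigma$. Like \cite{CW26}, we use random purification followed by Hayashi's measurement, whose expected infidelity with the purification is $(d^2-1)/(d^2+n)$.

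\begin{fact}[\cite{Hay98,TWZ25,PSTW25}]\label{fact:tomo}
There is a measurement $\mathsf{Tomo}(\rho,n)$ on $n$ samples of a $d$-dimensional state $\rho$ whose output state $\widehat\rho$ satisfies $\E[\sin^2\theta(\rho,\widehat\rho)]\le d^2/n$.
\end{fact}

For lower bounds, we compare an estimate with a threshold.

\begin{fact}\label{fact:test}
Let $\rho_0,\rho_1$ be random states and let $a'-a>2\varepsilon$. Suppose that one of them satisfies $M\le a$ and the other satisfies $M\ge a'$, each with probability at least $0.97$. If $n$ samples suffice to estimate $M$ to error $\varepsilon$, then
$\frac12\Abs{\E[\rho_0^{\otimes n}]-\E[\rho_1^{\otimes n}]}_1\ge2\cdot0.97\cdot\frac23-1>\frac14$.
\end{fact}

\paragraph{The case of the relative entropy.}
For $0<\alpha<1$, Chen and Wang \cite{CW26} estimate $\tr(\rho^\alpha)$ by learning an approximation $\sigma$ and then measuring the tangent of the functional at $\sigma$ on fresh samples. They bound the bias by computing a Hessian. We use the same two steps, although $f=\ER$ has no explicit Hessian. Instead, $f$ is convex and $f+\Ent$ is concave, and this forces the tangent observable $G$ at $\sigma$ to satisfy
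\[
0\le f(\rho)-\tr(G\rho)\le\Div\rho\sigma
\]
(Lemma~\ref{lem:tangent}). Tomography makes the right-hand side at most $\varepsilon$ with $\widetilde O(d^2/\varepsilon)$ samples. To bound the variance of $G$, we turn continuity under mixing into continuity in the Bures angle by a doubling argument (Lemma~\ref{lem:doubling}). The same argument gives the upper bound for $\EC$.

\paragraph{The case of the other three measures.}
We start from a $4\times4$ flower state $\omega_0$ \cite{HHHO05,CW05}, for which $\Esq=\EF=\frac32\log2$. A phase flip of probability $t$ leaks a bit to the environment with bias about $\sqrt t$, and this lowers the entanglement by about $\sqrt t$. We replace the number $t$ by a matrix $T$ on an $N$-dimensional bipartite system, where $N=\Theta(d)$. For every choice of eigenvectors of $T$, and every $M$ between $\Esq$ and $\EF$, the resulting state satisfies
\[
M(\rho_T)=\frac32\log2-\Theta\left(\frac{\tr(\sqrt T)}{N}\right)
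\]
up to an error nearly linear in $\tr(T)/N$ (Lemma~\ref{lem:flower}). Estimating $M$ therefore reveals spectral information about a part of the state that has weight only $\widetilde O(\varepsilon^2)$.

\paragraph{Hiding a spectrum.}
We draw the eigenvalues of $T$ from one of two distributions with $O(\log d)$ matching moments, as in the classical lower bounds of \cite{JVHW15,WY16}, and choose random eigenvectors. Nearly quadratic lower bounds for spectral quantities are due to Wang \cite{Wan26}. We need a version with a large multiplicative gap and a block structure, and we give a short direct proof (Lemmas~\ref{lem:moments} and~\ref{lem:hide}). Hiding the phase of a Bell pair in the same way gives the lower bounds for $\KD$, $\ED$, and $\ER$.

\subsection{Related work}

Hayashi \cite{Hay25} studied estimation of the relative entropy to one known state, which is \cref{eq:resource} with $\mathcal F$ a singleton. Tangents of convex relative entropy functionals are used to certify key rates in \cite{WLC18}. The concavity of $\ER+\Ent$ goes back to \cite{LPSW05}. Our instances for the distillable key are noisy private states \cite{HHHO09}; private states with random shields were studied in \cite{CFL20}.

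B\u{a}descu and O'Donnell \cite{BO20} proved that, for equal local dimensions, testing separability takes $\Omega(d/\varepsilon^2)$ samples. Recent work treats spectrum estimation \cite{BST26}, trace distance estimation \cite{CGW26b}, and single-copy estimation of partial-transpose moments \cite{Liu26}. Resource testing \cite{GL26} and universal entanglement distillation \cite{TMGL26} are related tasks that do not ask for the value of a measure.

\section{Relative Entropy of Entanglement}\label{sec:relative}

This section proves the upper bound for $\ER$ in a general form.

\begin{theorem}[Convex functions no more curved than the entropy]\label{thm:relative}
Let $d\ge2$ and $0<\varepsilon\le1/2$. Let $f$ be a function from $d$-dimensional states to $[0,L]$ such that $f$ is convex and $f+\Ent$ is concave. Then the sample complexity of $f$ is
\[
O\left(\frac{d^2\log(d/\varepsilon)}{\varepsilon}+\frac{(L+1)^2}{\varepsilon^2}\right).
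\]
\end{theorem}

The function $f=\Div{\cdot}{\mathcal F}$ in \cref{eq:resource} satisfies the hypotheses with $L=\log d$. It is convex by joint convexity of the relative entropy, and
\[
f(\rho)+\Ent(\rho)=\min_{\sigma\in\mathcal F}\,\bigl(-\tr(\rho\log\sigma)\bigr)
\]
is a minimum of affine functions. For $\ER$ we can take $L=\log d_A$.

\subsection{The estimator}

A Hermitian matrix $G$ is a \emph{tangent} of $f$ at $\sigma$ if $\tr(G\sigma)=f(\sigma)$ and $\tr(G\rho)\le f(\rho)$ for all states $\rho$. By convexity, a tangent exists at every $\sigma\succ0$. For $f=\Div{\cdot}{\mathcal F}$, it is $G=\log\sigma-\log\sigma^\star$, where $\sigma^\star\in\mathcal F$ minimizes $\Div{\sigma}{\cdot}$. Indeed, $\Div{\cdot}{\sigma^\star}$ is differentiable at $\sigma$ and touches $f$ from above there.

\begin{algorithm}[htbp]
\caption{$\mathsf{TangentEstimate}(\rho,f,\gamma,m)$}
\label{alg:tangent}
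\begin{algorithmic}[1]
\Require Samples of a $d$-dimensional state $\rho$; a function $f$ as in \cref{thm:relative}; $0<\gamma<1$; an integer $m\ge1$.
\Ensure An estimate of $f(\rho)$.
\State $\widehat\rho\gets\mathsf{Tomo}(\rho,n)$ with $n=\lceil10d^2/\gamma\rceil$. \Comment{see Fact~\ref{fact:tomo}}
\State $\sigma\gets(1-\gamma)\widehat\rho+\gamma I/d$.
\State Let $G$ be a tangent of $f$ at $\sigma$.
\State Measure the observable $G$ on each of $m$ fresh samples, obtaining $X_1,\dots,X_m$.
\State \Return $\frac1m\sum_{j=1}^mX_j$.
\end{algorithmic}
\end{algorithm}

The next lemma controls the bias and variance of \cref{alg:tangent}. We prove it in \cref{sec:tangent-proof}.

\begin{lemma}[Bias and variance]\label{lem:tangent}
Let $f$ be as in \cref{thm:relative}, and let $G$ be a tangent at a state $\sigma\succeq\lambda I$ with $\lambda>0$. For every state $\rho$, with $\theta=\theta(\rho,\sigma)$,
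\begin{gather}
0\le f(\rho)-\tr(G\rho)\le\Div\rho\sigma\le2\theta^2\bigl(2+\log(1/\lambda)\bigr),\label{eq:bias}\\
\tr\bigl(\rho(G-f(\sigma)I)^2\bigr)=O\bigl((L+1)^2+\theta^2\log^2(1/\lambda)\bigr).\label{eq:variance}
\end{gather}
\end{lemma}

\subsection{Main proof}

\begin{proof}[Proof of \cref{thm:relative}]
Run \cref{alg:tangent} with $\gamma=c\varepsilon/\log(d/\varepsilon)$ for a small absolute constant $c$. By Fact~\ref{fact:tomo} and Markov's inequality, $\sin^2\theta(\rho,\widehat\rho)\le\gamma$ with probability at least $0.9$. Fix such a $\widehat\rho$. Since $\sigma\succeq(1-\gamma)\widehat\rho$, we also have $\sin^2\theta(\widehat\rho,\sigma)\le\gamma$. Hence
\[
\theta(\rho,\sigma)\le2\arcsin\sqrt\gamma\le\pi\sqrt\gamma .
\]
Apply Lemma~\ref{lem:tangent} with $\lambda=\gamma/d$, noting that $\log(d/\gamma)\le(2+\log(1/c))\log(d/\varepsilon)$. The bias of each $X_j$ is at most $2\pi^2c(4+\log(1/c))\varepsilon$, which is at most $\varepsilon/2$ for small $c$. Its variance is $O((L+1)^2+\varepsilon\log(d/\varepsilon))$. By Chebyshev's inequality, some
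\[
m=O\left(\frac{(L+1)^2}{\varepsilon^2}+\frac{\log(d/\varepsilon)}{\varepsilon}\right)
\]
puts the output within $\varepsilon/2$ of its mean with probability at least $0.9$. The algorithm thus succeeds with probability at least $0.8$, and $n+m$ obeys the stated bound.
\end{proof}

We do not know whether \cref{thm:relative} applies to $\ER^\infty$. It would if $\ER^\infty$ were additive on tensor products of different states. In that case, expanding $(q\rho+(1-q)\sigma)^{\otimes k}$ as a mixture of products and using the concavity of $\ER+\Ent$ shows that $\ER^\infty+\Ent$ is concave.

\subsection{Technical lemmas}

\subsubsection{Continuity in the Bures angle}

\begin{lemma}[Doubling]\label{lem:doubling}
Let $f$ be a convex function from states to $[0,L]$. Let $w\ge0$ be nondecreasing on $[0,1/4]$, and suppose that
\[
f(\sigma)\le f\bigl((1-t)\sigma+t\zeta\bigr)+w(t)
\]
for all states $\sigma,\zeta$ and all $0\le t\le1/4$. If $\theta=\theta(\rho,\sigma)>0$, then
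\[
\abs{f(\rho)-f(\sigma)}\le\theta\Biggl(2L+\sum_{\substack{s\in\{\theta,2\theta,4\theta,\dots\}\\ s\le1/2}}\frac{w(s^2)}{s}\Biggr).
\]
\end{lemma}

\begin{proof}
By Uhlmann's theorem, there are orthonormal vectors $\ket\psi,\ket\phi$ such that the marginals $\rho_s$ of $\ket{\psi_s}=\cos s\ket\psi+\sin s\ket\phi$ satisfy $\rho_0=\rho$ and $\rho_\theta=\sigma$. The vectors $\ket{\psi_0}$ and $\ket{\psi_{2s}}$ equal $\cos s\ket{\psi_s}\mp\sin s\ket{\psi_{s+\pi/2}}$, so
\[
\tfrac12(\rho_0+\rho_{2s})=\cos^2(s)\,\rho_s+\sin^2(s)\,\rho_{s+\pi/2}.
\]
Put $u(s)=f(\rho_s)-f(\rho_0)$. For $0<s\le1/2$, the hypothesis and convexity give $u(s)\le\frac12u(2s)+w(s^2)$, that is,
\[
\frac{u(s)}{s}\le\frac{u(2s)}{2s}+\frac{w(s^2)}s .
\]
Start at $s=\theta$ and iterate until $s>1/2$, where $u(s)/s\le2L$. This bounds $f(\sigma)-f(\rho)$. Exchanging $\rho$ and $\sigma$ finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:tangent}}\label{sec:tangent-proof}

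\begin{proof}
\textbf{Bias.} The first inequality in \cref{eq:bias} holds because $G$ is a tangent. For the second, define
\[
\varphi(\zeta)=f(\zeta)-\tr(G\zeta)-\Div\zeta\sigma .
\]
This function differs from $f+\Ent$ by a linear term, so it is concave. Also $\varphi(\sigma)=0$ and $\varphi(\zeta)\ge-\Div\zeta\sigma$. For small $t>0$, the matrix $\zeta_t=\sigma-t(\rho-\sigma)$ is a state, and $\sigma=(t\rho+\zeta_t)/(1+t)$. Concavity gives
\[
t\varphi(\rho)\le-\varphi(\zeta_t)\le\Div{\zeta_t}{\sigma}.
\]
Since $\sigma\succ0$, the right-hand side is of order $t^2$ as $t\to0$. Hence $\varphi(\rho)\le0$.

The third inequality is essentially due to Flammia and O'Donnell \cite{FO24}; we recall the argument. Write $\rho=\sum_ip_i\proj{u_i}$ and $\sigma=\sum_jq_j\proj{v_j}$. The scalar inequality
$x\log x-x+1\le(2+\max\{\log x,0\})(\sqrt x-1)^2$, applied to $x=p_i/q_j\le1/\lambda$, gives
\[
\Div\rho\sigma=\sum_{i,j}\abs{\langle u_i|v_j\rangle}^2\Bigl(p_i\log\frac{p_i}{q_j}-p_i+q_j\Bigr)\le\bigl(2+\log(1/\lambda)\bigr)\Abs{\sqrt\rho-\sqrt\sigma}_{\mathrm F}^2 .
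\]
By H\"older's inequality, $\cos^2\theta\le\Abs{\rho^{1/4}\sigma^{1/4}}_{\mathrm F}^2=\tr(\sqrt\rho\sqrt\sigma)$. Therefore $\Abs{\sqrt\rho-\sqrt\sigma}_{\mathrm F}^2\le2\sin^2\theta\le2\theta^2$.

\textbf{Variance.} For any states $\zeta,\zeta'$, we have $\Ent((1-t)\zeta+t\zeta')\le(1-t)\Ent(\zeta)+t\Ent(\zeta')+h(t)$. With the concavity of $f+\Ent$, this gives
\[
f((1-t)\zeta+t\zeta')\ge(1-t)f(\zeta)+tf(\zeta')-h(t)\ge f(\zeta)-tL-h(t).
\]
Apply Lemma~\ref{lem:doubling} with $w(t)=tL+h(t)$. The terms $w(s^2)/s\le sL+s\log(e/s^2)$ sum to $O(L+1)$. So $f$ is $\Lambda$-Lipschitz in the Bures angle, with $\Lambda=O(L+1)$.

Let $G_0=G-f(\sigma)I$, let $\ket\psi$ purify $\sigma$, and put $v=\Abs{G_0\ket\psi}$. If $v>0$, then $\ket\phi=G_0\ket\psi/v$ is a unit vector orthogonal to $\ket\psi$. Let $\sigma_s$ be the marginal of $\cos s\ket\psi+\sin s\ket\phi$. Then
\[
v\sin(2s)+\sin^2(s)\bra\phi G_0\ket\phi=\tr(G_0\sigma_s)\le f(\sigma_s)-f(\sigma)\le\Lambda s .
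\]
Letting $s\to0^+$ shows that $v\le\Lambda/2$.

Applying the first two inequalities of \cref{eq:bias} to pure states gives $-\log(1/\lambda)I\preceq G\preceq LI$, so $\Abs{G_0}\le L+\log(1/\lambda)$. Choose a purification $\ket{\psi'}$ of $\rho$ with $\Abs{\ket{\psi'}-\ket\psi}\le\theta$. Then
\[
\sqrt{\tr(\rho G_0^2)}=\Abs{G_0\ket{\psi'}}\le\Lambda/2+\theta\bigl(L+\log(1/\lambda)\bigr),
\]
which proves \cref{eq:variance}.
\end{proof}

\section{Squashed Entanglement, Entanglement Cost, and Entanglement of Formation}\label{sec:formation}

For these three measures, no bias correction saves more than polylogarithmic factors over tomography.

\begin{theorem}\label{thm:formation}
There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for $4\le d_A\le d_B$, $d=d_Ad_B$, and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[(i)]
\item The sample complexity is $O(d^2\log^2(d_A)/\varepsilon^2)$ for $\Esq$ and $\EF$, and $O(d^2\log^4(d_A/\varepsilon)/\varepsilon^2)$ for $\EC$.
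\item Every $M$ with $\Esq\le M\le\EF$ has sample complexity
\[
\Omega\left(\frac{d^2}{\varepsilon^2\log^3d}\right)\quad\text{if }\varepsilon\le\frac{c_0}{\log^2d},
\qquad
\Omega\left(\frac{d^2}{\varepsilon^2\log^8d}\right)\quad\text{otherwise}.
\]
\end{enumerate}
\end{theorem}

We use the standard descriptions of $\Esq$ and $\EF$ through a purification $\ket\psi_{ABP}$ of $\rho$:
\begin{equation}\label{eq:purified}
\Esq(\rho)=\frac12\inf_{V\colon P\to EF}\bigl(\Ent(A|E)+\Ent(A|F)\bigr),\qquad \EF(\rho)=\inf\Ent(A|X).
\end{equation}
The first infimum is over isometries into finite-dimensional systems $EF$. The second is over rank-one measurements of $P$ with outcome $X$; such a measurement is an isometry that writes $X$ into two registers. The first formula follows from $\Ent(A|BE)=-\Ent(A|F)$.

\subsection{The estimator}

The estimator outputs $M(\widehat\rho)$, where $\widehat\rho=\mathsf{Tomo}(\rho,n)$. We analyze it with the following lemma, proved in \cref{sec:continuity}.

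\begin{lemma}[Continuity]\label{lem:continuity}
Let $d_A\ge4$ and $\theta=\theta(\rho,\sigma)$. For $M\in\{\Esq,\EF\}$, we have $\abs{M(\rho)-M(\sigma)}\le2\theta\log(9d_A)$. If $0<\theta\le1/2$, then $\abs{\EC(\rho)-\EC(\sigma)}=O(\theta\log^2(d_A/\theta))$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:formation}(i)]
By Fact~\ref{fact:tomo}, $\theta(\rho,\widehat\rho)=O(d/\sqrt n)$ with probability at least $0.9$. By Lemma~\ref{lem:continuity}, it suffices to make this angle at most $c\varepsilon/\log d_A$ for $\Esq$ and $\EF$, and at most $c\varepsilon/\log^2(d_A/\varepsilon)$ for $\EC$, with $c$ a small constant.
\end{proof}

\subsection{The hard instances}\label{sec:instances}

Restrict to local subspaces $A=A_0A_1$ and $B=B_0B_1$. The registers $A_0,B_0$ have dimension $4$, and $A_1,B_1$ have dimensions $\lfloor d_A/4\rfloor,\lfloor d_B/4\rfloor$. Let $N$ be the dimension of $A_1B_1$, so that $d/64\le N\le d$.

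Label the bases of $A_0$ and $B_0$ by pairs of bits. With $H$ the Hadamard matrix and $0\le t\le1$, define
\[
\ket{\Psi_t}=\frac12\sum_{i,j\in\{0,1\}}\ket{ij}_{A_0}\ket{ij}_{B_0}\otimes H^j\ket i_C\otimes\bigl(\sqrt{1-t}\,\ket0+(-1)^j\sqrt t\,\ket1\bigr)_Q .
\]
Its marginal on $A_0B_0$ is $\omega_t=(1-t)\omega_0+t\omega_1$, where $\omega_0$ is the flower state of \cite{HHHO05,CW05}. For a matrix $0\preceq T\preceq I$ on $A_1B_1$, let
\begin{equation}\label{eq:rhoT}
\rho_T=\omega_0\otimes\frac{I-T}{N}+\omega_1\otimes\frac TN .
\end{equation}

\begin{lemma}[Entanglement of the instances]\label{lem:flower}
Let $0\preceq T\preceq I/4$, $\mu=\tr(\sqrt T)/N$, and $\bar t=\tr(T)/N$. Then
\[
\frac32\log2-12\mu\;\le\;\Esq(\rho_T)\;\le\;\EF(\rho_T)\;\le\;\frac32\log2-\frac\mu2+2\bar t\log\frac{eN}{2\bar t},
\]
where the last term is $0$ if $\bar t=0$.
\end{lemma}

We choose the spectrum of $T$ with the next lemma. It makes the moments of two distributions agree by adding a small amount of mass far from the origin.

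\begin{lemma}[Moment matching]\label{lem:moments}
Let $\pi_0,\pi_1$ be probability measures on $[-1,1]$ whose means differ by $\Delta\ge0$. Let $K\ge2$ be an integer and let $R\ge324$. There are probability measures
\[
\nu_a=\tfrac12\pi_a+w_a\delta_0+\xi_a\qquad(a\in\{0,1\})
\]
with the same first $K$ moments, where $w_a\ge0$ and $\xi_a$ is a nonnegative measure on $[R,RK^2]$ with $\int z\,\mathrm d\xi_a\le54(\Delta+1/R)$.
\end{lemma}

\begin{definition}[Random matrices]\label{def:ensemble}
Let $N=km$, let $1\le b<m$, and let $\beta$ be real. Consider
\[
Y=\bigoplus_{x=1}^kU_x\diag(z_{x,1},\dots,z_{x,m-b},\underbrace{\beta,\dots,\beta}_{b})\,U_x^\dagger ,
\]
where the $U_x$ are Haar-random $m\times m$ unitaries and all random variables are independent. We write $Y_a$ for this matrix when every $z_{x,i}$ has law $\nu_a$. We call $Y$ a \emph{hybrid} if each $z_{x,i}$ has law $\nu_0$ or $\nu_1$, according to a fixed pattern.
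\end{definition}

For a state $\sigma$, put $\Abs X_\sigma^2=\tr(X^\dagger\sigma^{-1}X)$ if the range of $X$ lies in the support of $\sigma$, and $\Abs X_\sigma=\infty$ otherwise. The inverse is taken on the support.

\begin{lemma}[Indistinguishability]\label{lem:hide}
In Definition~\ref{def:ensemble}, suppose that $\nu_0,\nu_1$ have the same first $K$ moments, and that their supports and $\beta$ lie in an interval $J$ of length $\ell$. Let $\eta(Y)=\eta_0+\mathcal M(Y)$, where $\mathcal M$ is linear and has traceless outputs. Let $\Gamma\le\infty$ and $\kappa>0$. Assume that, for every Hermitian $Y$ with spectrum in $J$ and $\tr(Y)\le\Gamma$, the matrix $\eta(Y)$ is a state and
\begin{equation}\label{eq:kappa}
\Abs{\mathcal M(V)}_{\eta(Y)}^2\le\kappa\Abs V_{\mathrm F}^2\quad\text{for every operator $V$ on the $\beta$-eigenspace of $Y$}.
\end{equation}
When $\tr(Y)>\Gamma$, redefine $\eta(Y)$ to be a fixed state. Suppose that $\Pr[\tr(Y)>\Gamma-2\ell]\le q$ for every hybrid. If $n\le b/(4\kappa\ell^2)$, then
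\[
\frac12\Abs*{\E[\eta(Y_0)^{\otimes n}]-\E[\eta(Y_1)^{\otimes n}]}_1\le N(2^{-K}+q).
\]
\end{lemma}

These three lemmas are proved in \cref{sec:technical}.

\subsection{Main proof}

\begin{proof}[Proof of \cref{thm:formation}(ii)]
Since $\KD\le\Esq$, \cref{thm:key} below applies to $M$; its proof does not use the present theorem. It gives the claim when $\varepsilon>c_0/\log^2d$, and also when $N$ is bounded by a constant. We may therefore assume that $N$ is large and $\varepsilon\le c_0/\log^2d$.

Let $R$ be a large absolute constant, and set
\[
K=\lceil\log_2(100N)\rceil,\qquad\ell=RK^2,\qquad\tau=(40\varepsilon)^2 .
\]
We choose $c_0$ after $R$, small enough that $\tau\ell\le1/4$. Apply Lemma~\ref{lem:moments} to $\pi_0=\delta_0$ and $\pi_1=\delta_1$. It gives $\int z\,\mathrm d\xi_a\le108$, and hence $\int\sqrt z\,\mathrm d\xi_a\le108/\sqrt R$. In Definition~\ref{def:ensemble}, take
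\[
k=1,\qquad m=N,\qquad\beta=\ell,\qquad b=\lfloor N/(RK)\rfloor .
\]
The two random states are $\rho_{\tau Y_0}$ and $\rho_{\tau Y_1}$.

\textbf{The gap.} We have
\[
\E\left[\frac{\tr(\sqrt{Y_0})}N\right]\le\frac{108}{\sqrt R}+\frac{b\sqrt\ell}{N}\le\frac{109}{\sqrt R}.
\]
For $R$ large enough, Markov's inequality and Lemma~\ref{lem:flower} show that, with probability at least $0.99$,
\[
M(\rho_{\tau Y_0})\ge\Esq(\rho_{\tau Y_0})\ge\frac32\log2-\frac{\sqrt\tau}{32}.
\]
Each of the $N-b\ge0.99N$ random eigenvalues of $Y_1$ equals $1$ with probability $1/2$. Also $\E[\tr(Y_1)/N]\le109+K$. So, with probability at least $0.98$, both $\tr(\sqrt{Y_1})/N\ge1/4$ and $\tr(Y_1)/N=O(K)$. In that case, Lemma~\ref{lem:flower} gives
\[
M(\rho_{\tau Y_1})\le\EF(\rho_{\tau Y_1})\le\frac32\log2-\frac{\sqrt\tau}8+O\bigl(\tau K\log(N/\tau)\bigr)\le\frac32\log2-\frac{3\sqrt\tau}{32}.
\]
The last step holds for small $c_0$, because $\sqrt\tau\le40c_0/\log^2d$ implies $\sqrt\tau K\log(N/\tau)=O(\sqrt{c_0})$. The two thresholds differ by $\sqrt\tau/16>2\varepsilon$.

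\textbf{Indistinguishability.} The state $\rho_{\tau Y}$ is the image of
\[
\eta(Y)=\proj0\otimes\frac{I-\tau Y}N+\proj1\otimes\frac{\tau Y}N
\]
under the channel that measures the first qubit and prepares $\omega_0$ or $\omega_1$. So it suffices to bound the distinguishability of $\eta(Y_0)$ and $\eta(Y_1)$. For $V$ on the $\ell$-eigenspace of $Y$,
\[
\Abs{\mathcal M(V)}^2_{\eta(Y)}=\frac{\tau^2}N\left(\frac1{1-\tau\ell}+\frac1{\tau\ell}\right)\Abs V_{\mathrm F}^2\le\frac{2\tau}{\ell N}\Abs V_{\mathrm F}^2 .
\]
Apply Lemma~\ref{lem:hide} with $J=[0,\ell]$, $\Gamma=\infty$, $q=0$, and $\kappa=2\tau/(\ell N)$. The trace distance is at most $0.01$ whenever $n\le bN/(8\tau\ell)$. By Fact~\ref{fact:test}, any estimator needs
\[
n>\frac{bN}{8\tau\ell}=\Omega\left(\frac{N^2}{\varepsilon^2K^3}\right)=\Omega\left(\frac{d^2}{\varepsilon^2\log^3d}\right).\qedhere
\]
\end{proof}

\subsection{Technical lemmas}\label{sec:technical}

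\subsubsection{Continuity bounds}\label{sec:continuity}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
We first show that $\Ent(A|E)$ is $2\log(9d_A)$-Lipschitz in the angle between unit vectors on $AEG$, for any finite-dimensional $E$ and $G$. Let $\ket{\psi_s}$ be a smooth path of unit vectors with speed at most $1$. We may assume that its marginals $\rho_{AE}$ have full rank. To arrange this, enlarge $G$, superpose the path with a small multiple of a purification of the maximally mixed state that uses the new part of $G$, and let its weight tend to zero at the end.

Write $\zeta=I_A\otimes\rho_E$. Differentiating the two entropies gives
\[
\abs*{\frac{\mathrm d}{\mathrm ds}\Ent(A|E)}=2\abs*{\operatorname{Re}\bra{\dot\psi_s}(\log\rho_{AE}-\log\zeta)\ket{\psi_s}}\le2\Abs{(\log\rho_{AE}-\log\zeta)\ket{\psi_s}} .
\]
We bound this norm as in the variance estimates of \cite{DF19}. Let $\rho_{AE}=\sum_ip_i\proj{u_i}$ and $\zeta=\sum_jq_j\proj{v_j}$. The squared norm equals $\E[Z^2]$, where $Z=\log(p_i/q_j)$ with probability $p_i\abs{\langle u_i|v_j\rangle}^2$. Since $\rho_{AE}\preceq d_A\zeta$,
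\[
\E[e^{Z}]=\tr(\rho_{AE}^2\zeta^{-1})\le d_A,\qquad\E[e^{-Z}]=\tr(\zeta)=d_A .
\]
Thus $\Pr[\abs Z\ge\log(2d_A)+u]\le e^{-u}$ for $u\ge0$, and
\[
\sqrt{\E[Z^2]}\le\log(2d_A)+\sqrt2\le\log(9d_A).
\]
This proves the Lipschitz bound. Now take purifications of $\rho$ and $\sigma$ at angle $\theta$, and use the same isometry on both in \cref{eq:purified}. The claims for $\Esq$ and $\EF$ follow.

The entanglement cost is convex \cite{DHR02} and takes values in $[0,\log d_A]$. Winter \cite[Corollary 4]{Win16} proved that states at trace distance at most $t$ have entanglement costs that differ by at most
\[
w(t)=2\delta\log d_A+(1+\delta)\,h\Bigl(\frac\delta{1+\delta}\Bigr),\qquad\delta=\sqrt{t(2-t)} .
\]
Apply Lemma~\ref{lem:doubling} with this $w$. The sum there has $O(\log(1/\theta))$ terms, each of size $O(\log(d_A/\theta))$.
\end{proof}

\subsubsection{Entanglement of the instances}

\begin{proof}[Proof of Lemma~\ref{lem:flower}]
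\textbf{The lower bound.} Christandl and Winter \cite{CW05} showed that $\Esq(\omega_0)=\frac32\log2$. We recall why it is at least this large. For any isometry $C\to EF$, the system $E$ is independent of the bit $j$. Hence
\[
\Ent(A_0|E)=\log2+\tfrac12\bigl(\Ent(\mathsf Z|E)+\Ent(\mathsf X|E)\bigr),
\]
where $\mathsf Z$ and $\mathsf X$ are the outcomes of the two Pauli measurements on a qubit maximally entangled with $C$. The same identity holds for $F$. The uncertainty relation of \cite{BCC10} states that $\Ent(\mathsf Z|E)+\Ent(\mathsf X|F)\ge\log2$, and likewise with $E$ and $F$ exchanged. So $\Ent(A_0|E)+\Ent(A_0|F)\ge3\log2$.

Since $\langle\Psi_0|\Psi_t\rangle=\sqrt{1-t}$, Lemma~\ref{lem:continuity} now gives
\begin{equation}\label{eq:flower-t}
\Esq(\omega_t)\ge\frac32\log2-2\log(36)\arcsin\sqrt t\ge\frac32\log2-12\sqrt t .
\end{equation}

Write $T=\sum_st_s\proj{v_s}$, where the $\ket{v_s}$ may be entangled. A purification of $\rho_T$ is
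\[
\frac1{\sqrt N}\sum_{s=1}^N\ket{\Psi_{t_s}}_{A_0B_0CQ}\ket{v_s}_{A_1B_1}\ket s_P .
\]
Apply any isometry $V\colon CQP\to EF$. Once $B_0$ is traced out, $A_0$ is classical. Weak monotonicity, applied for each value of $A_0$, gives $\Ent(A_1|A_0E)+\Ent(A_1|A_0F)\ge0$. (A similar step is used for private states in \cite{Chr06,Wil16}.) By the chain rule,
\[
\Ent(A|E)+\Ent(A|F)\ge\Ent(A_0|E)+\Ent(A_0|F).
\]
The marginal on $A_0B_0EF$ is the uniform mixture of the pure states $V(\ket{\Psi_{t_s}}\ket s)$, and the $s$-th of these purifies $\omega_{t_s}$. By concavity of conditional entropy and \cref{eq:purified}, the right-hand side is at least $\frac2N\sum_s\Esq(\omega_{t_s})$. Take the infimum over $V$ and use \cref{eq:flower-t}.

\textbf{The upper bound.} Let $\{\ket r\}$ be the product basis of $A_1B_1$. Another purification of $\rho_T$ is
\[
\frac1{2\sqrt N}\sum_{i,j,r}\ket{ij}_{A_0}\ket{ij}_{B_0}\otimes H^j\ket i_C\otimes\Bigl(\sqrt{I-T}\,\ket r\ket0_Q+(-1)^j\sqrt T\,\ket r\ket1_Q\Bigr)\otimes\ket r_P .
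\]
Measure $P$ to obtain $r$. Measure $Q$ in the basis $\{H\ket c\}$ to obtain a bit $c$, which is a guess for $j$. Then measure $C$ in the basis $\{H^c\ket y\}$ to obtain a bit $y$. This is a rank-one measurement, so it gives a pure-state decomposition of $\rho_T$.

Suppose that $AB$ is then measured in the product basis, with outcome $(i,j)$ on $A_0$ and $r'$ on $A_1B_1$. The entropy of a marginal is at most the Shannon entropy of a basis measurement on it. Therefore
\[
\EF(\rho_T)\le\Sh(i,j,r'\,|\,r,c,y)\le\Sh(u)+\Sh(i\,|\,u,y)+\Sh(r'\,|\,r),\qquad u=j\oplus c .
\]
The joint probability of $(i,j,r',r,c,y)$ is
\[
\frac1{4N}\abs{\bra yH^u\ket i}^2\,\abs{\bra{r'}W_u\ket r}^2,\qquad W_u=\frac{\sqrt{I-T}+(-1)^u\sqrt T}{\sqrt2}.
\]
If $u=0$, then $i=y$. Moreover,
\[
\Pr[u=1]=\frac{\tr(W_1^2)}N=\frac12-\frac{\tr(\sqrt{T(I-T)})}{N}\le\frac12-\frac{\sqrt3}2\mu .
\]
It follows that $\Sh(u)+\Sh(i\,|\,u,y)\le(1+\Pr[u=1])\log2\le\frac32\log2-\mu/2$. Finally,
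\begin{align*}
\Pr[r'\ne r]&=\frac1N\sum_{r\ne r'}\Bigl(\abs{\bra{r'}\sqrt{I-T}\ket r}^2+\abs{\bra{r'}\sqrt T\ket r}^2\Bigr)\\
&\le\frac1N\Bigl(\Abs{I-\sqrt{I-T}}_{\mathrm F}^2+\Abs{\sqrt T}_{\mathrm F}^2\Bigr)\le2\bar t .
\end{align*}
Fano's inequality gives $\Sh(r'\,|\,r)\le2\bar t\log(eN/(2\bar t))$.
\end{proof}

\subsubsection{Moment matching}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $g$ be a real polynomial of degree less than $K$ with $\abs g\le1$ on $[R,RK^2]$. By the extremal growth property of Chebyshev polynomials, on $[-R,RK^2]$ we have
\[
\abs g\le\cosh\Bigl(K\operatorname{arccosh}\Bigl(1+\frac4{K^2-1}\Bigr)\Bigr)\le\exp\sqrt{\frac{8K^2}{K^2-1}}\le27 .
\]
Markov's inequality for derivatives then gives $\abs{g'}\le54/R$ on that interval. Writing $g(z)=g(0)+(g(z)-g(0))$, we obtain
\[
\abs*{\frac12\int zg(z)\,\mathrm d(\pi_1-\pi_0)}\le\frac12\Bigl(27\Delta+\frac{108}R\Bigr)\le54\Bigl(\Delta+\frac1R\Bigr).
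\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi=\chi_+-\chi_-$ on $[R,RK^2]$, of total variation at most $54(\Delta+1/R)$, such that
\[
\int g\,\mathrm d\chi=\frac12\int zg(z)\,\mathrm d(\pi_1-\pi_0)\qquad\text{whenever }\deg g<K .
\]
Set $\mathrm d\xi_0=\mathrm d\chi_+/z$ and $\mathrm d\xi_1=\mathrm d\chi_-/z$. Each has mass at most $162/R\le1/2$, so some $w_a\ge0$ makes $\nu_a$ a probability measure. Taking $g(z)=z^{j-1}$ shows that the $j$-th moments agree for $1\le j\le K$.
\end{proof}

\subsubsection{Indistinguishability}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Change the laws of the random eigenvalues from $\nu_0$ to $\nu_1$ one at a time. There are at most $N$ steps, so it suffices to bound the trace distance in each step by $2^{-K}+q$.

Consider the step that changes $z=z_{x,i}$. Condition on the other eigenvalues, the other blocks, and all columns of $U_x$ except the $i$-th and the last $b$. These $b+1$ columns span a subspace $\mathcal W$ determined by the conditioning, and the $i$-th column $\ket v$ is uniform on its unit sphere. Thus
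\[
Y=Y_\star+u\proj v,\qquad u=z-\beta,\qquad\abs u\le\ell,
\]
where $Y_\star$ is fixed and acts as $\beta$ on $\mathcal W$. The event $\tr(Y_\star)>\Gamma-\ell$ implies $\tr(Y)>\Gamma-2\ell$, so it contributes at most $q$. Outside this event, $Y_\star$ and every possible $Y$ have trace at most $\Gamma$.

Let $\sigma=\eta(Y_\star)$ and $P_j=\E_v[\proj v^{\otimes j}]$. Expanding in $u$ gives
\[
\E_v[\eta(Y)^{\otimes n}]=\sum_{j=0}^nu^jX_j,\qquad X_j=\sum_{\substack{S\subseteq[n]\\\abs S=j}}\bigl(\mathcal M^{\otimes j}(P_j)\bigr)_S\otimes\sigma^{\otimes([n]\setminus S)} .
\]
The norm $\Abs\cdot_\sigma$ comes from the inner product $\tr(X^\dagger\sigma^{-1}X')$. In this inner product, $\sigma$ is a unit vector. It is orthogonal to $\mathcal M(V)$ for every $V$ on $\mathcal W$, because $\tr(\mathcal M(V))=0$. So the summands of $X_j$ are mutually orthogonal in the tensor product inner product.

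The matrix $P_j$ is the normalized projector onto $\operatorname{Sym}^j(\mathcal W)$, and hence $\Abs{P_j}_{\mathrm F}^2=\binom{b+j}j^{-1}$. Operator norms between Hilbert spaces multiply under tensor products. Therefore \cref{eq:kappa} gives
\[
\Abs{X_j}_1^2\le\Abs{X_j}_{\sigma^{\otimes n}}^2\le\kappa^j\binom nj\binom{b+j}j^{-1}\le\Bigl(\frac{n\kappa}b\Bigr)^j\le(2\ell)^{-2j},
\]
where the first step is the Cauchy--Schwarz inequality. The first $K$ moments of $u$ agree under $\nu_0$ and $\nu_1$. The conditional trace distance is thus at most
\[
\frac12\sum_{j>K}2\ell^j(2\ell)^{-j}=2^{-K}.\qedhere
\]
\end{proof}

\section{Distillable Key and Distillable Entanglement}\label{sec:key}

The remaining lower bounds, including the one for $\ER$, come from the following theorem.

\begin{theorem}\label{thm:key}
There is an absolute constant $\varepsilon_0>0$ such that the following holds for $4\le d_A\le d_B$, $d=d_Ad_B$, and $0<\varepsilon\le\varepsilon_0$.
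\begin{enumerate}[(i)]
\item Every $M$ with $\KD\le M\le\EF$ has sample complexity
$\displaystyle\Omega\Bigl(\frac{d^2}{\varepsilon\log^6d}+\frac{\log^2d_A}{\varepsilon^2}\Bigr)$.
\item Every $M$ with $\ED\le M\le\EF$ has sample complexity
$\displaystyle\Omega\Bigl(\frac{d_Ad_B^2}{\varepsilon\log^6d}+\frac{\log^2d_A}{\varepsilon^2}\Bigr)$.
\end{enumerate}
\end{theorem}

\subsection{The hard instances}

Keep the registers of \cref{sec:instances}, and now label the bases of $A_0$ and $B_0$ by $0,1,2,3$. Let $\Phi_\pm$ be the projectors onto $(\ket{00}\pm\ket{11})/\sqrt2$. For $0<p\le1/8$ and a Hermitian $Y\succeq-I$ on $A_1B_1$ with $\tr(Y)\le2N$, define
\begin{equation}\label{eq:key-state}
\eta(Y)=p\,\Phi_+\otimes\frac{I+Y}N+p\,\Phi_-\otimes\frac IN+\Bigl(1-2p-\frac{p\tr(Y)}N\Bigr)\proj{22}\otimes\frac IN .
\end{equation}
This is a state, and its last term has weight at least $1/2$.

\begin{lemma}\label{lem:key}
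The state in \cref{eq:key-state} has the following properties.
\begin{enumerate}[(a)]
\item If $Y\succeq0$, then $\EF(\eta(Y))\le p\log(d_A)\tr(Y)/N$.
\item If $Y$ has eigenvalue $-1$ with multiplicity $s$, then $\KD(\eta(Y))\ge(ps/N)\log2$. If $Y$ is also block diagonal with respect to the basis of $A_1$, then the same bound holds for $\ED(\eta(Y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (a).} Since $\Phi_++\Phi_-=\proj{00}+\proj{11}$, the operator $\eta(Y)-p\,\Phi_+\otimes Y/N$ is separable. Now use the convexity of $\EF$ and the bound $\EF\le\log d_A$.

\textbf{Part (b).} Write $\eta=\eta(Y)$, and let $\eta'$ be $\eta$ after dephasing $A_0$. For each eigenvalue $z$ of $Y$, dephasing replaces the two eigenvalues $p(1+z)/N$ and $p/N$ of $\eta$ by their average. This never decreases the entropy, and for $z=-1$ it adds $(p/N)\log2$. Hence
\[
\Ent(\eta')-\Ent(\eta)\ge(ps/N)\log2 .
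\]
Let $E$ purify $\eta$, and let $X$ be the outcome of measuring $A_0$. The Devetak--Winter bound \cite{DW05} is $\KD(\eta)\ge\Ent(X|E)-\Ent(X|B)$. Here $\Ent(X|B)=0$, because $B_0$ holds a copy of $X$. Also $\Ent(X|E)=\Ent(\eta')-\Ent(\eta)$. This proves the first claim.

If $Y$ is block diagonal, then $A_1$ is classical and Alice can send it to Bob. The hashing inequality \cite{DW05} gives
\[
\ED(\eta)\ge\Ent(B_0A_1B_1)-\Ent(A_0B_0A_1B_1)=\Ent(\eta')-\Ent(\eta).\qedhere
\]
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of \cref{thm:key}]
\textbf{The second term.} In both parts, $M$ equals the entropy of entanglement on pure states. On
\[
\ket{\psi_s}=\cos s\,\ket{00}+\frac{\sin s}{\sqrt{d_A-1}}\sum_{i=1}^{d_A-1}\ket{ii},
\]
its value is $h(\sin^2s)+\sin^2(s)\log(d_A-1)$. For $s\in[\pi/8,\pi/4]$, the derivative is at least $\log(d_A-1)/\sqrt2$. Two parameters in this interval at distance $\delta=3\varepsilon/\log(d_A-1)$ thus give values more than $2\varepsilon$ apart. The corresponding $n$-sample states have overlap $\cos^n\delta$, so Fact~\ref{fact:test} gives $n=\Omega(\log^2(d_A)/\varepsilon^2)$.

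\textbf{The first term.} We may assume that $N$ is large, since otherwise the second term dominates. Set
\[
p=61\varepsilon,\qquad K=\lceil\log_2(100N)\rceil,\qquad R=C\log d,
\]
where $C$ is a large absolute constant, and take $\varepsilon_0$ small enough that $p\le1/8$. Apply Lemma~\ref{lem:moments} to $\pi_0=\delta_0$ and $\pi_1=\frac12(\delta_{-1}+\delta_1)$. Both have mean zero, so $\nu_0$ and $\nu_1$ have mean at most $54/R$. Their supports lie in $J=[-1,RK^2]$, which has length $\ell=O(\log^3d)$.

In Definition~\ref{def:ensemble}, take $\beta=0$ and $b=\lfloor m/2\rfloor$. For part (i), use $k=1$ and $m=N$. For part (ii), use $k=\lfloor d_A/4\rfloor$ and $m=\lfloor d_B/4\rfloor\ge\sqrt N$, with blocks indexed by the basis of $A_1$. Put $\Gamma=2N$. By Hoeffding's inequality, every hybrid satisfies
\[
\Pr[\tr(Y)>\Gamma-2\ell]\le q:=\exp(-2N/\ell^2)\le\frac1{100N}.
\]
When $\tr(Y)>\Gamma$, let $\eta(Y)$ be a fixed state.

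We have $Y_0\succeq0$, and $\tr(Y_0)/N\le5400/R$ with probability at least $0.99$. For large $C$, Lemma~\ref{lem:key}(a) then gives $M(\eta(Y_0))\le p/30$. The matrix $Y_1$ has at least $N/2$ random eigenvalues, each equal to $-1$ with probability $1/4$. With probability at least $0.98$, at least $N/10$ of them equal $-1$ and $\tr(Y_1)\le\Gamma$. Lemma~\ref{lem:key}(b) then gives $M(\eta(Y_1))\ge p/15$. The gap is $p/30>2\varepsilon$.

It remains to check \cref{eq:kappa}. The linear part of \cref{eq:key-state} is
\[
\mathcal M(V)=\frac pN\Bigl(\Phi_+\otimes V-\tr(V)\proj{22}\otimes\frac IN\Bigr).
\]
For $V$ on the kernel of $Y$, the bound $\abs{\tr(V)}^2\le N\Abs V_{\mathrm F}^2$ gives
\[
\Abs{\mathcal M(V)}_{\eta(Y)}^2\le\frac pN\Abs V_{\mathrm F}^2+\frac{2p^2}{N^2}\abs{\tr(V)}^2\le\frac{2p}N\Abs V_{\mathrm F}^2 .
\]
By Lemma~\ref{lem:hide} with $\kappa=2p/N$, the trace distance is at most $0.02$ whenever $n\le bN/(8p\ell^2)$. Fact~\ref{fact:test} yields
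\[
n=\Omega\left(\frac{mN}{\varepsilon\log^6d}\right).
\]
Finally, $mN=\Theta(d^2)$ in part (i), and $mN=\Theta(d_Ad_B^2)$ in part (ii).
\end{proof}

\end{document}
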